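# The Gap between Max-Weight and Its Fluid Model: A Central Limit Theorem and the Possible Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-hop switched network under the Max-Weight (MW) policy, with a finite set of schedules in which any queue may be left idle. Sharifnassab, Tsitsiklis, and Golestani bounded the gap between the queue lengths and a fluid solution by a multiple of the cumulative arrival fluctuation. We identify the gap itself. Away from the finitely many break times of the fluid solution, its leading term is the arrival fluctuation, reflected in a sequence of polyhedral cones and passed through a piecewise linear contraction at each break. This yields a functional central limit theorem along every fluid solution, without nondegeneracy or resource pooling assumptions. For bounded i.i.d. arrivals over $O(r)$ slots, the remainder is $O(r^{1/4})$ in probability, and this exponent is sharp. We also determine which limit laws occur. For i.i.d. arrivals with identity covariance, the limit laws of $d$ queues at time one, taken over all networks, have the same weak closure as the 1-Lipschitz images of standard Gaussian vectors.

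## 1. Introduction

This paper concerns the difference between a network run under the Max-Weight (MW) policy and its fluid model. Sharifnassab, Tsitsiklis, and Golestani [1] proved that this difference is at most a constant multiple of the cumulative fluctuation of the arrivals. After $r$ slots it is therefore typically $O(\sqrt r)$. We ask what the difference looks like on that scale, and which probability laws it can have. We obtain:

- (a) A deterministic expansion of the queue lengths around any fluid solution, with an explicit correction term and a bound on the remainder.
- (b) A functional central limit theorem, valid whenever the rescaled arrival fluctuations converge to a continuous process.
- (c) A characterization, up to weak closure, of the limit laws that MW networks produce from i.i.d. arrivals with identity covariance.

### 1.1. General Background

At each time slot, the MW policy [3] selects a schedule that maximizes the queue-weighted service. Its fluid model is the subgradient flow of a piecewise linear convex function [1]. Fluid solutions are polygonal paths, and we call the times at which they change velocity *break times*.

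The usual route to a central limit theorem is to linearize the drift along the fluid solution. Here the drift is discontinuous, and fluid solutions often travel inside the set of discontinuities, where several schedules are tied. At a break time, many ties may form and dissolve at once. A general theorem has to cover all such configurations.

### 1.2. Diffusion Approximation Literature

Diffusion limits for MW have been developed in heavy traffic, where the underlying fluid solution is at rest. They are known under resource pooling [4, 5] and for input-queued switches [6]. For general networks, see [7, 1] on state space collapse and [8] on steady-state means. To our knowledge, no limit theorem is available along a general moving fluid solution.

For other models, fluctuations around a moving fluid solution have been obtained by differentiating a reflection map. This was done for a single queue in [9], for Harrison–Reiman networks in [10], and for polyhedral domains under a boundary jitter condition in [11]. Some restriction is necessary. Brokate and Christof [12] show that normal reflection in a polyhedron is directionally differentiable at all continuous inputs of bounded variation only if the polyhedron is non-obtuse. We need no angle condition, because we expand only around constant-rate inputs.

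Several ideas below are borrowed. For a transversal crossing of one switching surface, our jump map is the classical saltation matrix [13]. Lemma 3 and its Lyapunov function are adapted from the theory of polyhedral Skorokhod maps [14, 15]; see also [16]. The mechanism behind the $r^{1/4}$ remainder is that of the Bahadur–Kiefer representation [17]. The construction in Section 6 combines a rotation in a product space, as in the leapfrog lemma [18], with the approximation of rotations by products of projections, as in [19].

### 1.3. Preview of Results

Let $q(\cdot)$ be a fluid solution, and start the network at $Q(0)=rq(0)$. We associate a cone $K_j$ with each linear segment of $q$, and a contraction $\Psi_j$ with each break. Theorem 1 shows that, away from the breaks,
$$Q(k)=r\,q(k/r)+Y(k)+\text{remainder},$$
where $Y$ accumulates the centered arrivals, is projected on $K_j$ at each step, and is replaced by $\Psi_j(Y)$ at the $j$th break. With i.i.d. arrivals of finite variance, $Y/\sqrt r$ converges to a sequence of reflected Brownian motions joined by jumps (Theorem 2).

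The jumps can be nonlinear, even for three queues sharing one server. Theorem 3 shows that there is essentially one restriction on their combined effect: they cannot expand distances. For example, with identity covariance, the limit law of a queue at time one can be arbitrarily close to the uniform law on $[0,\sqrt{2\pi}]$. It cannot be arbitrarily close to an exponential law, or to a law with two separated atoms and no other mass.

### 1.4. Outline

Section 2 describes the model and defines the cones and jump maps. Section 3 presents the expansion and the limit theorem, and Section 4 characterizes the limit laws. Theorems 1 and 3 are proved in Sections 5 and 6. Section 7 contains concluding remarks.

## 2. System Model and Preliminaries

### 2.1. Notation and Conventions

Norms are Euclidean, $\Pi_K$ is the projection on a closed convex set $K$, and $\succ$ and $\succeq$ are componentwise. A *contraction* is a 1-Lipschitz map. A map $f$ is *homogeneous* if $f(az)=af(z)$ for all $a\ge0$.

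For a finite set $\mathcal V\subset\mathbb R^n$ and $\kappa\ge0$, let
$$\mathcal V^\kappa(x)=\Big\{v\in\mathcal V:\ v^Tx\le\min_{u\in\mathcal V}u^Tx+\kappa\Big\},\qquad \mathcal V(x)=\mathcal V^0(x).$$
We call the elements of $\mathcal V(x)$ *active* at $x$. Two elementary facts will be used often:
$$u\in\operatorname{Conv}\mathcal V(x)\iff u\in\operatorname{Conv}\mathcal V\ \text{ and }\ u^Tx\le v^Tx\ \ \forall v\in\mathcal V,\tag{1}$$
$$\mathcal V(p+x)=\mathcal W(x)\ \text{ for all sufficiently small }x,\quad\text{where }\mathcal W=\mathcal V(p).\tag{2}$$

### 2.2. The Network Model and the MW Policy

We use the model of [1]. There are $n$ queues, a non-negative routing matrix $R$, and a finite set $\mathcal S\subset\mathbb R^n_+$ of schedules. The following assumption holds throughout.

**Assumption 1.** The set $\mathcal S$ is closed under setting a component to zero.

Given arrivals $A(k)\succeq0$, the queues evolve as
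$$Q(k+1)=Q(k)+A(k)+(R-I)\min\big(\mu(k),Q(k)\big),$$
where $\mu(k)$ maximizes the weight $Q(k)^T(I-R)\mu$ over $\mathcal S$. Ties are broken arbitrarily.

Fix any $\lambda\succeq0$, and define
$$\mathcal V=\lambda+(R-I)\mathcal S,\qquad U(k)=\sum_{l<k}\big(A(l)-\lambda\big),\qquad \kappa=\max_{\mu\in\mathcal S}\|\mu\|^2 .$$
The vector $\min(\mu,Q)$ is a convex combination of the schedules obtained from $\mu$ by zeroing some of the components with $Q_i<\mu_i$. Since $R$ is non-negative, such zeroing lowers the weight by at most $\kappa$. Therefore,
$$Q(k+1)=Q(k)+\zeta(k)+U(k+1)-U(k),\qquad \zeta(k)\in\operatorname{Conv}\mathcal V^\kappa\big(Q(k)\big).\tag{3}$$
For any finite set $\mathcal V$, we call a sequence satisfying (3) a *$\mathcal V$-walk driven by $U$*.

### 2.3. The Fluid Model

For a finite set $\mathcal V$, *the system $\mathcal V$* is the differential inclusion $\dot x\in\operatorname{Conv}\mathcal V(x)$. We use the following facts from [2, Section II-C and Lemmas 1–2].

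- There is a unique trajectory $\varphi_t(x)$ from each $x$, and $\varphi_t$ is a contraction.
- The right derivative of a trajectory is the shortest vector in $\operatorname{Conv}\mathcal V(x)$.
- Trajectories are polygonal, with a number of segments bounded in terms of $|\mathcal V|$.

Uniqueness also gives $\varphi_{at}(ax)=a\varphi_t(x)$ for $a>0$. For the set $\mathcal V$ of Section 2.2, the trajectories starting in $\mathbb R^n_+$ are exactly the fluid solutions of the network [1, Section 5.3].

The next lemma is the attraction property of [1], stated for a general set $\mathcal V$.

**Lemma 1 (Attraction).** *Suppose that $0\in\operatorname{Conv}\mathcal V$, and let $K=\{z:v^Tz\ge0\ \forall v\in\mathcal V\}$. Then the points of $K$ are at rest, and there is an $\alpha>0$ such that*
$$\operatorname{dist}(\varphi_t(x),K)\le(\operatorname{dist}(x,K)-\alpha t)^+\qquad\text{for all }x\text{ and }t\ge0.$$

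*Proof.* The first statement follows from (1). Let $\psi(x)=\max_v(-v^Tx)\ge0$. Hoffman's bound [20] gives an $\alpha>0$ with $\psi(x)\ge\alpha\operatorname{dist}(x,K)$ for all $x$. Along a trajectory, $\dot x^Tx=-\psi(x)$ and $\dot x^T\Pi_Kx\ge0$. Hence
$$\tfrac{d}{dt}\tfrac12\operatorname{dist}(x,K)^2=(x-\Pi_Kx)^T\dot x\le-\alpha\operatorname{dist}(x,K).\qquad\square$$

### 2.4. Cones and Jump Maps

Fix a fluid solution $q$, with break times $t_1<\dots<t_m$. Put $t_0=0$ and $t_{m+1}=\infty$, and let $v_j$ be the velocity on $[t_j,t_{j+1})$.

By (1), each function $(v-v_j)^Tq(t)$, $v\in\mathcal V$, is affine and non-negative on this segment. It is thus identically zero or positive on $(t_j,t_{j+1})$. Consequently, the active set on $(t_j,t_{j+1})$ is a constant set $\mathcal V_j$, and $v_j\in\operatorname{Conv}\mathcal V_j$. Define
$$K_j=\{z:(v-v_j)^Tz\ge0\ \ \forall v\in\mathcal V_j\},\qquad \mathcal W_j=\mathcal V\big(q(t_j)\big).$$
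The cone $K_j$ consists of the directions in which the segment can be slightly displaced without changing its velocity. The system $\mathcal W_j$ describes the dynamics near the $j$th break.

**Lemma 2 (Jump Maps).** *There is a constant $\beta$ such that, for $1\le j\le m$ and $z\in K_{j-1}$, the system $\mathcal W_j$ has a trajectory $x_{j,z}:\mathbb R\to\mathbb R^n$ with*
$$x_{j,z}(t)=\begin{cases}z+tv_{j-1},&t\le-\beta\|z\|,\\ \Psi_j(z)+tv_j,&t\ge\beta\|z\|.\end{cases}$$
*The map $\Psi_j$ so defined is a homogeneous, piecewise linear contraction from $K_{j-1}$ to $K_j$.*

*Proof.* By (2), $\mathcal W_j(-v_{j-1})=\mathcal V_{j-1}$ and $\mathcal W_j(v_j)=\mathcal V_j$. Applying (2) again and scaling, we find a $\beta_1$ such that, for all $z$,
$$\mathcal W_j(z+tv_{j-1})=\mathcal V_{j-1}(z)\ \ \text{if }t<-\beta_1\|z\|,\qquad \mathcal W_j(z+tv_j)=\mathcal V_j(z)\ \ \text{if }t>\beta_1\|z\|.$$
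For $z\in K_{j-1}$, (1) gives $v_{j-1}\in\operatorname{Conv}\mathcal V_{j-1}(z)$. Thus $z+tv_{j-1}$ is a trajectory up to time $-\beta_1\|z\|$, and we continue it to obtain $x_{j,z}$. For $z=0$, the continuation is $tv_j$.

The contraction property gives $\|x_{j,z}(t)-x_{j,z'}(t)\|\le\|z-z'\|$. In particular, $y(t)=x_{j,z}(t)-tv_j$ satisfies $\|y(t)\|\le\|z\|$ for $t\ge0$. After time $\beta_1\|z\|$, therefore, $y$ follows the system $\mathcal V_j-v_j$. By Lemma 1, it comes to rest in $K_j$ within a further time $\|z\|/\alpha$. This defines $\Psi_j(z)$. The map is a contraction by the inequality above, and is homogeneous by scaling.

Finally, a system has finitely many possible sequences of velocities. For each sequence, (1) imposes linear constraints on the initial point and the durations. The graph of the flow is thus a finite union of polyhedra, and $\Psi_j$ is piecewise linear. $\square$

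## 3. Main Result: Pathwise Expansion

Fix $T>t_m$. For $r>0$, let $N=\lfloor rT\rfloor$, $k_j=\lfloor rt_j\rfloor$ for $j\le m$, and $k_{m+1}=N$. Define $Y_0(0)=0$ and
$$Y_j(k+1)=\Pi_{K_j}\big(Y_j(k)+A(k)-\lambda\big)\quad(k_j\le k<k_{j+1}),\qquad Y_j(k_j)=\Psi_j\big(Y_{j-1}(k_j)\big)\quad(j\ge1).$$
Write $Y(k)=Y_j(k)$ for $k_j\le k<k_{j+1}$, and $Y(N)=Y_m(N)$. With all indices in $[0,N]$, let
$$D=1+\max_k\|U(k)\|,\qquad \omega(h)=\max_{|k-l|\le h}\|U(k)-U(l)\|.$$

**Theorem 1 (Pathwise Expansion).** *There are positive constants $B,C,c$, depending on the network, $\lambda$, $q$, and $T$, with the following property. Consider any $r$, any arrival sequence with $D\le cr$, and any MW queue length process with $Q(0)=rq(0)$. Let $h$ be a positive integer with $1+\omega(h)\le ch$, and put*
$$w=\lceil BD\rceil,\qquad \Omega=\max_{0\le j\le m}\ \max_{|k-k_j|\le w}\|U(k)-U(k_j)\|.$$

*(a) If $k\le N$ and $|k-k_j|\ge w$ for $j=1,\dots,m$, then*
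$$\|Q(k)-rq(k/r)-Y(k)\|\le C(h+\Omega).$$

*(b) If $|k-k_j|\le w$ for some $j\ge1$, then, with $z=Y_{j-1}(k_j)$,*
$$\|Q(k)-rq(t_j)-x_{j,z}(k-rt_j)\|\le C(h+\Omega).$$

The bound in [1] says that $Q(k)-rq(k/r)=O(D)$. In Theorem 1, the remainder involves only the fluctuations of the arrivals over short windows. The proof is given in Section 5.

### 3.1. Convergence to the Limit Process

The recursion for $Y$ defines a map $\Gamma$ on right-continuous step functions $u:[0,T]\to\mathbb R^n$ with $u(0)=0$. The output starts at zero. At each jump of $u$ in $(t_j,t_{j+1}]$, we add the jump and project on $K_j$. At time $t_{j+1}$, we then apply $\Psi_{j+1}$.

The map $\Gamma$ is homogeneous. It is Lipschitz in the uniform norm, by Lemma 2 and Lemma 4(b) below, and so it extends to continuous $u$. For continuous $u$, the path $Z=\Gamma u$ is described as follows. On $[t_j,t_{j+1})$, it is the normal (Skorokhod) reflection in $K_j$ of $Z(t_j)+u(\cdot)-u(t_j)$. At a break, $Z(t_j)=\Psi_j(Z(t_j-))$.

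**Theorem 2 (Functional Central Limit Theorem).** *Let $b_r\to\infty$ and $b_r/r\to0$. Consider arrival processes $A^r$ for which $W^r(t)=U^r(\lfloor rt\rfloor)/b_r$ converges in distribution on $[0,T]$ to a continuous process $W$. Let $Q^r(0)=rq(0)$. Then*
$$\frac{Q^r(\lfloor rt\rfloor)-rq(t)}{b_r}\ \Rightarrow\ (\Gamma W)(t),$$
*with respect to uniform convergence on each compact set $J\subset[0,T]\setminus\{t_1,\dots,t_m\}$.*

*Proof.* We have $D=O_P(b_r)$. Since $W$ is continuous and $b_r/r\to0$, we also have $\omega(\lceil Mb_r\rceil)=o_P(b_r)$ for each fixed $M>0$. Hence $\Omega=o_P(b_r)$.

Fix $\eta>0$. With probability tending to one, $D\le cr$, the choice $h=\lceil\eta b_r\rceil$ is allowed, and Theorem 1(a) applies throughout $J$. Since $\eta$ is arbitrary, the left-hand side differs from $\Gamma W^r$ by $o_P(1)$, uniformly on $J$. The continuity of $\Gamma$ completes the proof. $\square$

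For i.i.d. arrivals with mean $\lambda$ and finite variance, $b_r=\sqrt r$ and $W$ is a Brownian motion. Fractional Brownian limits are covered as well. If $\lambda$ is in the capacity region and $q\equiv0$, there are no breaks, and the theorem is a heavy-traffic limit with normal reflection in $K_0$.

**Corollary 1 (Size of the Remainder).** *For bounded i.i.d. arrivals with mean $\lambda$, and $J$ as above,*
$$\max_{k/r\in J}\|Q(k)-rq(k/r)-Y(k)\|=O_P(r^{1/4}).$$
*The exponent $1/4$ cannot be lowered in general.*

*Proof.* Kolmogorov's inequality gives $D=O_P(\sqrt r)$. On the event $D\le M\sqrt r$, the windows have length $O(\sqrt r)$, so the same inequality gives $\Omega=O_P(r^{1/4})$. By Hoeffding's inequality and a union bound, a sufficiently large multiple of $\log r$ is an allowed value of $h$ with probability tending to one. Sharpness is shown in Example 2. $\square$

### 3.2. Two Examples

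Consider three queues and one unit-rate server: $R=0$ and $\mathcal S=\{0,e_1,e_2,e_3\}$. Only queue 3 receives arrivals, and these are i.i.d. and uniform on $\{3/2,5/2\}$. Thus $\lambda=(0,0,2)$. We write $U$ for its third component, and $G$ for a standard normal variable.

**Example 1 (A Nonlinear Jump).** Let $q(0)=(4,3,1)$. Queue 1 is served until all three queues meet at $t_1=1$, and queue 3 is served afterwards. Both cones equal $\mathbb R^3$.

After a displacement $z$, there are two cases. If $3z_2\le2z_1+z_3$, queue 3 overtakes queue 1 directly. Otherwise, queues 1 and 2 first drain together. Computing the level at which queue 3 takes over gives
$$\Psi_1(z)_1=\max\Big\{\frac{2z_1+z_3}{3},\ \frac{2z_1+2z_2+z_3}{5}\Big\}.$$
For $t>1$, the rescaled gap of queue 1 therefore converges to $\max\{G/6,G/10\}$. This law is not Gaussian, and its mean is positive.

**Example 2 (Sharpness).** Let $q(0)=(4,0,1)$ and let $r$ be an integer. Now $\Psi_1(z)_1=(2z_1+z_3)/3$, so the expansion predicts $Q_1(2r)\approx3r+U(r)/3$.

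Let $\tau$ be the first slot in which queue 3 is served. From then on, only queue 3 is served. Comparing the two queues at time $\tau$ gives $\tau=r-U(\tau)/3+O(1)$. The remainder for queue 1 is thus $(U(\tau)-U(r))/3+O(1)$.

The variable $U(r)/\sqrt r$ and the process $s\mapsto r^{-1/4}\big(U(r+\lfloor s\sqrt r\rfloor)-U(r)\big)$ converge jointly to $G/2$ and $\widetilde W/2$, where $\widetilde W$ is an independent two-sided standard Brownian motion. Independence holds because deleting $O(\sqrt r)$ summands does not affect the first limit. Hence $r^{-1/4}$ times the remainder converges to the nonzero variable $\widetilde W(-G/6)/6$.

## 4. Limit Laws

### 4.1. Definitions

**Definition 1 (Attainable Laws).** A law on $\mathbb R^d$ is *attainable* if it is the limit in distribution of
$$r^{-1/2}\big(Q_i^r(r)-rq_i(1)\big)_{i=1,\dots,d},\qquad Q^r(0)=rq(0),$$
for some MW network with at least $d$ queues, some i.i.d. arrivals with identity covariance matrix, and some corresponding fluid solution $q$ without a break at time 1.

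By Theorem 2, such a law is that of the first $d$ components of $(\Gamma W)(1)$, where $W$ is a standard Brownian motion.

**Definition 2 (Gaussian Contractions).** A law on $\mathbb R^d$ is a *Gaussian contraction* if it is the law of $f(G)$, where $G$ is a standard normal vector of some finite dimension and $f$ is a contraction.

### 4.2. Main Characterization

**Theorem 3 (The Possible Limit Laws).** *For every $d$, the attainable laws and the Gaussian contractions have the same weak closure. More precisely:*

*(a) Every attainable law is a weak limit of Gaussian contractions.*

*(b) Every Gaussian contraction is a weak limit of attainable laws. These can be taken from single-hop networks, with $\lambda$ in the interior of the capacity region and independent arrivals uniform on $\{0,2\}$.*

The proof is given in Section 6. In Part (b), the network depends on the desired accuracy, and $r\to\infty$ is taken with the network fixed.

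### 4.3. The Case of One Queue

**Corollary 2.** *A law on $\mathbb R$ is a weak limit of attainable laws if and only if it is the law of $\chi(G)$, where $G$ is a standard normal variable and $\chi:\mathbb R\to\mathbb R$ is a nondecreasing contraction.*

*Proof.* Sufficiency follows from Theorem 3(b). For necessity, let $\mathcal N$ be the standard normal distribution function. For a given law, let $\chi(y)$ be its quantile of order $\mathcal N(y)$, so that $\chi(G)$ has that law.

The Gaussian isoperimetric inequality [21] states that the $s$-neighborhood of a set of standard Gaussian measure at least $\mathcal N(y)$ has measure at least $\mathcal N(y+s)$. For a Gaussian contraction, apply it to $\{f\le\chi(y)\}$. This gives $\chi(y+s)\le\chi(y)+s$. The inequality survives weak limits, because quantile functions converge at continuity points. Theorem 3(a) completes the proof. $\square$

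The examples in Section 1.3 follow. The uniform law corresponds to the contraction $\chi=\sqrt{2\pi}\,\mathcal N$. For an exponential law $\chi$ grows quadratically, and for a two-point law it is discontinuous.

## 5. Proof of Theorem 1

We first give a comparison lemma. We then approximate the dynamics between breaks by a projected walk, and finally join the segments using the jump maps.

### 5.1. A Comparison Lemma

The next lemma adapts known arguments [14, 15]; we include a proof in the form that we need.

**Lemma 3.** *For every finite set $\mathcal E\subset\mathbb R^n$, there is a constant $C$ with the following property. Suppose that $\delta>0$, that $\|z(l)\|\le\delta$, and that each increment $z(k+1)-z(k)$ is a non-negative combination of vectors $e\in\mathcal E$ satisfying $e^Tz(k+1)\le\delta$. Then $\|z(k)\|\le C\delta$ for all $k\ge l$.*

*Proof.* By scaling, take $\delta=1$. Let $L$ range over the subspaces spanned by subsets of $\mathcal E$, including $\{0\}$, and let $P_L^\perp=I-\Pi_L$. Choose $\theta>0$ such that $\|e\|\le1/\theta$ and $\|P_L^\perp e\|\ge\theta$ whenever $e\in\mathcal E\setminus L$. Choose $0=\rho_0<\dots<\rho_n$ with $\theta(\rho_{i+1}^2-\rho_i^2)^{1/2}>1+\rho_i/\theta$, and define
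$$V(z)=\max_L\big\{\|P_L^\perp z\|^2+\rho_{\dim L}^2\big\}.$$

Let $L$, of dimension $i$, attain the maximum at $z$. Comparison with $\{0\}$ gives $\|\Pi_Lz\|\le\rho_i$. For $e\in\mathcal E\setminus L$, comparison with $L+\mathbb Re$ gives
$$|e^TP_L^\perp z|\ge\|P_L^\perp e\|\,(\rho_{i+1}^2-\rho_i^2)^{1/2}>1+|e^T\Pi_Lz|.$$
Thus $e^Tz\le1$ implies $e^TP_L^\perp z\le0$. This is also true for $e\in L$.

Apply this at $z=z(k+1)$. By convexity,
$$V(z(k))\ge V(z(k+1))-2\big(z(k+1)-z(k)\big)^TP_L^\perp z(k+1)\ge V(z(k+1)).$$
Hence $\|z(k)\|^2\le V(z(k))\le V(z(l))\le1+\rho_n^2$. $\square$

Given a finite set $\mathcal V$, let $K=\{z:v^Tz\ge0\ \forall v\in\mathcal V\}$. A *projected walk driven by $U$* is a sequence in $K$ with $Y(k+1)=\Pi_K(Y(k)+U(k+1)-U(k))$. The optimality conditions for the projection give
$$Y(k+1)=Y(k)+U(k+1)-U(k)+p(k),\tag{4}$$
where $p(k)$ is a non-negative combination of vectors $v\in\mathcal V$ with $v^TY(k+1)=0$.

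Part (a) of the next lemma is the fluctuation bound of [1], and Part (b) is the Lipschitz property of [14].

**Lemma 4.** *There is a constant $C$, depending on $\mathcal V$ and $\kappa$, such that the following hold. Normalize $U(l)=U'(l)=0$.*

*(a) If $X$ is a $\mathcal V$-walk driven by $U$, then*
$$\|X(k)-\varphi_{k-l}(X(l))\|\le C\big(1+\max_{l\le i\le k}\|U(i)\|\big).$$

*(b) If $Y$ and $Y'$ are projected walks driven by $U$ and $U'$, then*
$$\|Y(k)-Y'(k)\|\le C\big(\|Y(l)-Y'(l)\|+\max_{l\le i\le k}\|U(i)-U'(i)\|\big).$$

*Proof.* (a) Let $x(t)=\varphi_{t-l}(X(l))$ and $z(i)=X(i)-U(i)-x(i)$. The increment $z(i+1)-z(i)$ is a convex combination of vectors $v-v'$, where $v\in\mathcal V^\kappa(X(i))$ and $v'\in\mathcal V(x(t))$ for some $t\in[i,i+1]$. These satisfy $(v-v')^T(X(i)-x(t))\le\kappa$. Moreover, $z(i+1)$ differs from $X(i)-x(t)$ by at most $2\max_v\|v\|+\|U(i)\|$. Apply Lemma 3 with $\mathcal E=\mathcal V-\mathcal V$.

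(b) Let $z=Y-Y'-(U-U')$, whose increments are $p(i)-p'(i)$. A vector $v$ appearing in $p(i)$ satisfies $v^T(Y-Y')(i+1)\le0$, and one appearing in $p'(i)$ satisfies the reverse inequality. Apply Lemma 3 with $\mathcal E=\mathcal V\cup(-\mathcal V)$. $\square$

### 5.2. Between Break Times

**Proposition 1.** *Suppose that $0\in\operatorname{Conv}\mathcal V$. There are positive constants $c,C$, depending on $\mathcal V$ and $\kappa$, such that the following holds. Let $X$ be a $\mathcal V$-walk and $Y$ a projected walk on $[l,l']$, both driven by $U$. If $h$ is a positive integer with $1+\omega(h)\le ch$, then*
$$\|X(k)-Y(k)\|\le C\big(h+\|X(l)-Y(l)\|\big),\qquad l\le k\le l'.$$

*Proof.* Take $c$ small enough that the bound in Lemma 4(a), over $h$ steps, is at most $\alpha h$. By Lemma 1,
$$\operatorname{dist}(X(k+i),K)\le\big(\operatorname{dist}(X(k),K)-\alpha i\big)^++\alpha h,\qquad0\le i\le h.$$
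Induction over blocks of length $h$ gives
$$\operatorname{dist}(X(k),K)\le\|X(l)-Y(l)\|+2\alpha h.\tag{5}$$

Let $z=X-Y$. By (3) and (4), its increments are $\zeta(k)-p(k)$.

A vector $v$ appearing in $\zeta(k)$ satisfies $v^TX(k)\le\kappa$, because $0\in\operatorname{Conv}\mathcal V$. It also satisfies $v^TY(k+1)\ge0$. Since $\|X(k+1)-X(k)\|\le\max_v\|v\|+ch$, we obtain $v^Tz(k+1)\le Ch$.

A vector $v$ appearing in $p(k)$ satisfies
$$-v^Tz(k+1)=-v^TX(k+1)\le\|v\|\operatorname{dist}(X(k+1),K),$$
which is bounded by (5). Lemma 3, with $\mathcal E=\mathcal V\cup(-\mathcal V)$, completes the proof. $\square$

### 5.3. Proof of Theorem 1

Let $E(k)=Q(k)-rq(k/r)$ and $e(k)=\|E(k)-Y(k)\|$. Since $rq(\cdot/r)$ is a trajectory, Lemma 4(a) bounds $E$. Lemma 4(b), together with $\|\Psi_j(z)\|\le\|z\|$, bounds each $Y_j$. Thus
$$\|E(k)\|\le C_0D,\qquad\|Y_j(k)\|\le C_0D,\tag{6}$$
for a constant $C_0$ that does not depend on $B$ or $c$.

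By Section 2.4, there is a $g>0$ such that
$$(v-v_j)^Tq(t)\ge g\min_{0\le i\le m}|t-t_i|,\qquad v\in\mathcal V\setminus\mathcal V_j,\quad t\in[t_j,t_{j+1}]\cap[0,T].\tag{7}$$
Choose $B$ so that
$$B-1\ge\beta C_0,\qquad g(B-1)>\kappa+2C_0\max_{v\in\mathcal V}\|v\|.$$
Note that $w-1\ge(B-1)D$.

Next, choose $c$ small enough for three requirements:

1. Proposition 1 applies to each set $\mathcal V_j-v_j$.
2. The windows $[0,w]$ and $[k_j-w,k_j+w]$, $1\le j\le m$, are disjoint subsets of $[0,N]$.
3. In the $j$th window, $\mathcal V^\kappa(Q(k))\subseteq\mathcal W_j$.

The last requirement can be met because $\|Q(k)-rq(t_j)\|=O(D)$ in that window, whereas at $rq(t_j)$ the vectors outside $\mathcal W_j$ miss the minimum by a fixed multiple of $r$. Below, $C$ denotes a constant that may increase from line to line.

*The initial window.* Lemma 4 bounds both $\|E(k)\|$ and $\|Y(k)\|$ on $[0,w]$. This gives $e(k)\le C(1+\Omega)$ there.

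*Between windows.* Let $k$ lie between windows $j$ and $j+1$, or after window $j=m$. By (6), (7), and the choice of $B$, we have $\mathcal V^\kappa(Q(k))\subseteq\mathcal V_j$. All elements of $\mathcal V_j$ have the same inner product with $q(k/r)$. Hence $E$ is a $(\mathcal V_j-v_j)$-walk driven by $U$ on this interval, and Proposition 1 gives
$$e(k)\le C\big(h+e(k_j+w)\big).\tag{8}$$

*Across a break.* Fix $j\ge1$. Put $l=k_j-w$ and $z=Y_{j-1}(k_j)$. In the $j$th window, $X(k)=Q(k)-rq(t_j)$ is a $\mathcal W_j$-walk, and
$$X(l)=E(l)+(l-rt_j)v_{j-1}.$$
Since $w-1\ge\beta\|z\|$, Lemma 2 gives $x_{j,z}(l-rt_j)=z+(l-rt_j)v_{j-1}$. Lemma 4(b), with $Y'$ constant, gives $\|Y(l)-z\|\le C\Omega$. Therefore
$$\|X(l)-x_{j,z}(l-rt_j)\|\le e(l)+C\Omega.$$
By Lemma 4(a) and the contraction property of the flow,
$$\|X(k)-x_{j,z}(k-rt_j)\|\le e(l)+C(1+\Omega),\qquad|k-k_j|\le w.\tag{9}$$

At $k=k_j+w$, we have
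$$X(k)=E(k)+(k-rt_j)v_j,\qquad x_{j,z}(k-rt_j)=\Psi_j(z)+(k-rt_j)v_j.$$
Also, $\|Y(k)-\Psi_j(z)\|\le C\Omega$ by Lemma 4(b). Thus (9) yields
$$e(k_j+w)\le e(k_j-w)+C(1+\Omega).\tag{10}$$

Alternating (8) and (10) over the $m$ breaks proves Part (a). Part (b) then follows from (9). $\square$

## 6. Proof of Theorem 3

**Proof of Part (a).** Partition $[0,1]$ into intervals of lengths $\Delta_1,\dots,\Delta_p$. Replace $W$ by the step function whose increments at the right endpoints are $\sqrt{\Delta_i}\,G_i$, the corresponding increments of $W$. The output of $\Gamma$ at time 1 is obtained by alternately adding these increments and applying contractions. Changing $(G_i)$ to $(G_i')$ therefore changes it by at most
$$\sum_i\sqrt{\Delta_i}\,\|G_i-G_i'\|\le\Big(\sum_i\|G_i-G_i'\|^2\Big)^{1/2}.$$
Its first $d$ components thus form a Gaussian contraction. As the mesh tends to zero, they converge almost surely to those of $(\Gamma W)(1)$. $\square$

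**Proof of Part (b).** We replace the given contraction by a norm-preserving one, approximate that by a sequence of flows, and build a network that runs these flows one after another.

*Step 1: Reduction to homogeneous maps.* Let $f_0$ be a contraction. Precompose it with the radial contraction that changes the norm of $x$ to $\min\{\|x\|,(2\rho-\|x\|)^+\}$. For large $\rho$, this changes the law of $f_0(G)$ arbitrarily little. We may thus assume that $f_0$ is constant outside the ball of radius $2\rho$.

Define $g(x,s)=sf_0(x/s)$ for $s>0$, and $g(x,0)=0$. This function is 1-Lipschitz in $x$ and $b$-Lipschitz in $s$, where $b=\sup\|f_0\|+2\rho$. Consequently,
$$f(x,x')=(1+b^2/p')^{-1/2}\,g\big(x,\|x'\|/\sqrt{p'}\big),\qquad x'\in\mathbb R^{p'},$$
is a homogeneous contraction. For an independent standard normal $G'$, we have $\|G'\|/\sqrt{p'}\to1$ in probability as $p'\to\infty$. Hence $f(G,G')\to f_0(G)$ in probability. It therefore suffices to treat a homogeneous contraction $f:\mathbb R^p\to\mathbb R^d$.

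*Step 2: A norm-preserving lift.* Let $\sigma(z)=(\|z\|^2-\|f(z)\|^2)^{1/2}$ and $F(z)=(f(z),\sigma(z))\in\mathbb R^{d+1}$. Then $\|F(z)\|=\|z\|$. We claim that
$$F(z)^TF(z')\ge z^Tz'.\tag{11}$$
For $a,a'>0$, expanding the inequality $\|af(z)-a'f(z')\|\le\|az-a'z'\|$ gives
$$z^Tz'-f(z)^Tf(z')\le\tfrac12\Big(\frac a{a'}\sigma(z)^2+\frac{a'}a\sigma(z')^2\Big).$$
The infimum of the right-hand side is $\sigma(z)\sigma(z')$, which proves (11).

*Step 3: Turning the input into the output.* Let $\{z_i\}$ be a finite $\eta$-net of the unit sphere of $\mathbb R^p$. For $\theta\in[0,\pi/2]$, define unit vectors in $\mathbb R^{d+1}\times\mathbb R^p$ by
$$a_i(\theta)=\big(\sin\theta\,F(z_i),\ \cos\theta\,z_i\big),\qquad b_i(\theta)=\big(-\cos\theta\,F(z_i),\ \sin\theta\,z_i\big).$$
By (11),
$$b_l(\theta)^Ta_i(\theta)=\sin\theta\cos\theta\,\big(z_l^Tz_i-F(z_l)^TF(z_i)\big)\le0,\tag{12}$$
with equality when $l=i$.

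Fix an integer $\ell\ge1$, and put $\phi=\pi/(2\ell)$. For $1\le j\le\ell$, let $\mathcal A_j$ consist of $0$ and the vectors $-b_i(j\phi)$. By Lemma 1, every trajectory of the system $\mathcal A_j$ comes to rest. Let $\pi_j$ map an initial point to its final point. This map is a homogeneous contraction.

Write $a_i=a_i(j\phi)$ and $b_i=b_i(j\phi)$. Then
$$a_i((j-1)\phi)=\cos\phi\,a_i+\sin\phi\,b_i.$$
By (12), the vector $-b_i$ is active at $\cos\phi\,a_i+sb_i$ for every $s>0$, and $0$ is active at $\cos\phi\,a_i$. Hence $\pi_j$ maps $a_i((j-1)\phi)$ to $\cos\phi\,a_i(j\phi)$.

The composition $\pi_*=\pi_\ell\circ\dots\circ\pi_1$ therefore maps $(0,z_i)$ to $\cos^\ell\!\phi\,(F(z_i),0)$. Let $\hat f(z)$ denote the first $d$ components of $\pi_*(0,z)$. Both $f$ and $\hat f$ are homogeneous contractions, so
$$\|\hat f(z)-f(z)\|\le(2\eta+1-\cos^\ell\!\phi)\,\|z\|.$$
The factor on the right tends to zero as $\eta\to0$ and $\ell\to\infty$. We now fix $\eta$ and $\ell$, and approximate the law of $\hat f(G)$.

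*Step 4: A clock.* Fix $\epsilon\in(0,1/3)$. For $0\le j\le\ell$, let $s_j=j/\ell$ and $u_j=(2-s_j,\ \epsilon s_j^2/2)\in\mathbb R^2$. With $\bar s_j=(s_{j-1}+s_j)/2$, we have
$$(u_{j-1}-u_j)^Ty=\frac{y_1-\epsilon\bar s_jy_2}{\ell},\qquad(u_{j-1}-u_j)^Tu_i\ge\frac1{2\ell}\quad\text{for all }i.\tag{13}$$

Let $y(t)$ be the trajectory of the system $\{u_0,\dots,u_\ell\}$ starting at $(-2(1-3\epsilon),1)$. By (13), its active vector changes from $u_{j-1}$ to $u_j$ when $y_1/(\epsilon y_2)$ crosses $\bar s_j$, and each threshold is crossed at most once. We have $y(1-3\epsilon)=(0,1)$, $y_1(1)\ge3\epsilon$, and $y_2(1)<2$. All the crossings therefore occur, at times
$$1-3\epsilon<t_1<\dots<t_\ell<1.$$

*Step 5: Running the flows in sequence.* Let $\mathcal A_0=\{0,\pm e_1,\dots,\pm e_{d+1}\}\subset\mathbb R^{d+1}\times\mathbb R^p$. Fix $\gamma>0$ with $\gamma^2<1/(4\ell)$, and define
$$\mathcal V'=\bigcup_{j=0}^{\ell}\ \gamma\mathcal A_j\times\{u_j\}.$$
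Then $(0,y(t))$ is a trajectory of the system $\mathcal V'$. The definitions of the cones, the jump maps, and $\Gamma$ apply to it unchanged. Its cones are $K_j'\times\mathbb R^2$, where $K_j'=\{x:a^Tx\ge0\ \forall a\in\mathcal A_j\}$. In particular, $K_0'=\{0\}\times\mathbb R^p$.

**Claim.** *The first block of $\Psi_j(x,y)$ is $\pi_j(x)$.*

*Proof of Claim.* Let $\psi_j(x)=\max_{a\in\mathcal A_j}(-a^Tx)$, which is 1-Lipschitz. The local system at $t_j$ contains only the vectors with index $j-1$ or $j$. Consider
$$\Delta(x,y)=\gamma\big(\psi_j(x)-\psi_{j-1}(x)\big)+(u_{j-1}-u_j)^Ty.$$
Only vectors with index $j-1$ are active when $\Delta<0$, and only vectors with index $j$ are active when $\Delta>0$.

Since $\|\dot x\|\le\gamma$, (13) shows that $\Delta$ increases along every trajectory at rate at least $1/(2\ell)-2\gamma^2>0$. It therefore changes sign exactly once. Before that instant, $x$ is at rest in $K'_{j-1}$. Afterwards, it follows the system $\gamma\mathcal A_j$ and comes to rest at $\pi_j(x)$. $\square$

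Let $Z'$ be the output of $\Gamma$ for this trajectory and a standard Brownian input. Before $t_1$, its first block is $(0,W'(t))$, where $W'$ is a standard Brownian motion in $\mathbb R^p$.

By Lemma 4(b), each later segment up to time 1 moves this block by at most a constant times the oscillation of the input on $[1-3\epsilon,1]$. The constant depends only on the sets $\mathcal A_j$, and not on $\epsilon$. By the Claim, as $\epsilon\to0$, the first block of $Z'(1)$ converges almost surely to $\pi_*(0,W'(1))$. The first $d$ components thus converge to $\hat f(W'(1))$. We now fix $\epsilon$.

*Step 6: Realization by a network.* Write $\mathcal V'\subset\mathbb R^{n-1}$. Let $O$ be an orthogonal $n\times n$ matrix whose last column is strictly positive. Such matrices exist arbitrarily close to the identity.

Let $R=0$ and $\lambda=(1,\dots,1)$. For $v\in\mathcal V'$, define the schedule
$$\mu_v=\lambda+O(-v,M),$$
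where $M$ is large enough that $\mu_v\succ\lambda$ for all $v$. Let $\mathcal S$ consist of these schedules and all vectors obtained from them by zeroing components. Assumption 1 holds, and $\lambda$ is in the interior of the capacity region.

Choose $M'$ so large that
$$q(t)=O\big(0,y(t),M'-Mt\big)\succ0,\qquad0\le t\le2.$$
At a strictly positive state, a schedule with a zeroed component is never a maximizer. The remaining drifts are $\lambda-\mu_v=O(v,-M)$. It follows that $q$ is a fluid solution on $[0,2]$. In the rotated coordinates, its cones and jump maps are those of Step 5, with one additional unconstrained coordinate on which the jump maps act as the identity.

Independent arrivals uniform on $\{0,2\}$ have mean $\lambda$ and identity covariance. Standard Brownian motion is invariant under rotations. By Theorem 2, the rescaled gap at time 1 therefore converges to $O(Z'(1),G'')$, where $G''$ is an independent standard normal variable.

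The law of $(Z'(1),G'')$ does not depend on $O$. Letting $O\to I$ shows that the law of the first $d$ components of $Z'(1)$ is a weak limit of attainable laws. Together with Steps 1, 3, and 5, this proves Part (b). $\square$

## 7. Discussion

### 7.1. Main Results

We have identified the term that the fluctuation bound of [1] controls. On each segment of a fluid solution, MW confines the arrival fluctuations to a cone. At each break, it transforms them by a contraction determined by the local fluid dynamics. Theorem 3 shows that no more restrictive description of the limit laws at a fixed time, closed under weak limits, can hold for all networks.

Unlike the constant in [1], the constants in Theorem 1 depend on the arrival rate, the fluid solution, and the horizon. The restriction in Theorem 3(a), however, is the same for every network.

### 7.2. Other Applications and Extensions

Theorems 1 and 2 carry over to weighted MW policies through the linear change of variables in [1, Section 5.1]. Projections are then taken in the weighted norm.

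The proof of Theorem 1 uses the network only through (3). It therefore also applies to policies whose schedule is within a fixed additive constant of the maximum weight. Such policies have the same limit process as MW.

### 7.3. Open Problems

The limit process is Gaussian when the input is Gaussian, every $K_j$ is a subspace, and every $\Psi_j$ is linear. We do not know whether the last two conditions hold for almost every pair $(\lambda,q(0))$ in every network. The schedules used in Theorem 3(b) are real vectors designed for the purpose. It remains open which limit laws arise from 0–1 schedules, and in particular from input-queued switches.

## References

[1] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani. Fluctuation bounds for the Max-Weight policy with applications to state space collapse. *Stochastic Systems* 10 (2020), 223–250. arXiv:1810.09180.

[2] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani. Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. arXiv:1807.08139.

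[3] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Control* 37 (1992).

[4] A. L. Stolyar. MaxWeight scheduling in a generalized switch: state space collapse and workload minimization in heavy traffic. *Ann. Appl. Probab.* 14 (2004).

[5] J. G. Dai and W. Lin. Asymptotic optimality of maximum pressure policies in stochastic processing networks. *Ann. Appl. Probab.* 18 (2008).

[6] W. N. Kang and R. J. Williams. Diffusion approximation for an input-queued switch operating under a maximum weight matching policy. *Stochastic Systems* 2 (2012).

[7] D. Shah and D. Wischik. Switched networks with maximum weight policies: fluid approximation and multiplicative state space collapse. *Ann. Appl. Probab.* 22 (2012).

[8] D. Hurtado-Lange and S. T. Maguluri. Heavy-traffic analysis of queueing systems with no complete resource pooling. arXiv:1904.10096.

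[9] A. Mandelbaum and W. A. Massey. Strong approximations for time-dependent queues. *Math. Oper. Res.* 20 (1995).

[10] A. Mandelbaum and K. Ramanan. Directional derivatives of oblique reflection maps. *Math. Oper. Res.* 35 (2010).

[11] D. Lipshutz and K. Ramanan. On directional derivatives of Skorokhod maps in convex polyhedral domains. *Ann. Appl. Probab.* 28 (2018).

[12] M. Brokate and C. Christof. Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets. *ESAIM Control Optim. Calc. Var.* 32 (2026), article 40.

[13] M. di Bernardo, C. J. Budd, A. R. Champneys, and P. Kowalczyk. *Piecewise-Smooth Dynamical Systems.* Springer, 2008.

[14] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.* 35 (1991).

[15] P. Krejčí and A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. *Z. Anal. Anwend.* 20 (2001), 817–844.

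[16] R. Atar, A. Budhiraja, and K. Ramanan. Deterministic and stochastic differential inclusions with multiple surfaces of discontinuity. *Probab. Theory Related Fields* 142 (2008).

[17] J. Kiefer. On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38 (1967).

[18] K. Bezdek and R. Connelly. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math.* 553 (2002).

[19] E. Kopecká and V. Müller. A product of three projections. *Studia Math.* 223 (2014).

[20] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952).

[21] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30 (1975).
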